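# Robust $M$-ary hypothesis testing without feedback: A reverse data processing inequality for many distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust testing among $M$ distributions when each user sends $b$ bits about one sample, through a channel fixed in advance. In the worst case, even adaptive protocols need $\Omega(M/b)$ times as many users as an unconstrained test between two of the hypotheses. Known non-adaptive protocols either exceed this bound by a power of $M$ or tolerate only a vanishing level of contamination. We show that whenever $b\ge M^{\Omega(1)}$, a non-adaptive protocol attains the bound up to logarithmic factors, while tolerating a constant fraction of the contamination that unconstrained tests tolerate.

The proof rests on a reverse data processing inequality for many distributions: for every metric $f$-divergence, there are $\widetilde O(M/b)$ channels such that each of the $\binom M2$ distances is preserved, up to a constant, by one of them. This number of channels is optimal up to logarithmic factors. We also show that a condition on the message length is necessary, since the inequality fails when $b$ is polylogarithmic in $M$.

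## 1. Introduction

In decentralized detection [Tsi93], each of $n$ users holds a sample from an unknown member of a set $\mathcal P$ of $M$ distributions. Each user sends $b$ bits to a server, which must identify the distribution. The protocol is *adaptive* if a user's channel may depend on earlier messages, and *non-adaptive* otherwise.

Pensia, Jog, and Loh [PJL22] determined the worst-case cost of this constraint for $M=2$. Their tool is a reverse data processing inequality (see also [BNOP21]): for any two distributions, some quantizer with few outputs preserves their divergence up to a constant. They deduced that quantization costs at most a logarithmic factor in samples, even under contamination. Subsequent work showed that sequential interaction does not help with two hypotheses [KPJ25], and compared contamination models for binary tests [VPJ26].

**Robust $M$-ary testing.** For hypotheses separated by $\delta$ in total variation, [PJL22] proved a lower bound of $\Omega(M/(b\delta^2))$ users, building on [BGMNW16]. This bound holds for adaptive protocols and clean data. Their robust upper bounds come from tournaments, and scale as $M\log M$ with adaptivity and $M^2\log M$ without it. This leaves the following question:

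> *Can a non-adaptive protocol tolerate contamination proportional to $\delta$ and still match the lower bound for adaptive protocols?*

The closest results come from locally private hypothesis selection. Gopi et al. [GKK+20] gave a non-interactive protocol with $\widetilde O(M)$ users, but it tolerates contamination only of order $\delta^2/\log M$. Near-linear protocols with constant relative tolerance use interaction [GKK+20, PAA24]. Kamath, Pour, Regehr, and Woodruff [KPRW25] showed that $\widetilde O(M^{3/2})$ Scheffé sets preserve all total variation distances up to a constant.

Packing these sets into messages gives $\widetilde O(M^{3/2}/b)$ channels. Sending all likelihoods from two blocks of hypotheses gives $\widetilde O(M^2/b^2)$. The greedy spanner argument [ADDJS93] gives $M^{1+1/j}/b$, at a loss of $O(j)$ in distance. At constant loss, each of these exceeds $M/b$ by a power of $M$, unless $b=M^{1-o(1)}$.

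**Our contributions.**

1. *(Reverse data processing.)* Fix $\theta>0$, and let $b$ be at least $M^\theta$ times a logarithm. For any $M$ distributions, $\widetilde O(\lceil M/b\rceil)$ channels preserve all pairwise distances up to a factor $O(\theta^{-2}\log^2(8/\theta))$ (Theorem 3.1). The result covers total variation and Hellinger distance.
2. *(Robust testing.)* In this range of $b$, the answer to the question is yes, up to logarithmic factors (Theorem 4.1). The bound is stated in terms of the Hellinger distance between the uncertainty sets, and the contamination may differ across users. We also obtain non-interactive hypothesis selection with a constant approximation factor and near-linear total communication (Corollary 4.2).
3. *(Short messages.)* The inequality and the testing theorem both fail for messages of polylogarithmic length, even if a loss of any power of $\log\log M$ is allowed (Theorem 4.3).

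Section 2 contains definitions. Section 3 proves the inequality, and Section 4 applies it to testing. Two longer proofs appear in the appendices.

## 2. Preliminaries

**Notation.** The domain $\mathcal X$ is finite, $M\ge2$, and logarithms are natural. A $b$-bit channel $\mathbf T$ has at most $2^b$ outputs, and $\mathbf Tp$ denotes its output distribution. We write $d_{\mathrm{TV}}$ for total variation and $d_{\mathrm h}(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $d_{\mathrm{TV}}\le d_{\mathrm h}$. The symbols $c$, $C$, $\lesssim$, and $O(\cdot)$ involve only absolute constants.

### 2.1 Definitions and basic facts

**Definition 2.1 (Metric $f$-divergence).** Let $\psi:[0,\infty)^2\to[0,\infty)$ be convex and positively homogeneous of degree one, with $\psi(0,1)\le1$. Suppose that $\psi^{1/\alpha}$ is a metric on $[0,\infty)$ for some $\alpha\in[1,2]$. For nonnegative vectors $p,q$, set
$$d(p,q)=\Big(\sum_x\psi(p(x),q(x))\Big)^{1/\alpha}.$$

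The function $d$ is a metric. Its power $d^\alpha$ is an $f$-divergence, so it is jointly convex and obeys the data processing inequality. Examples are $d_{\mathrm{TV}}$, with $\alpha=1$, and $d_{\mathrm h}$, with $\alpha=2$.

**Fact 2.2.** If $y,z\in[l,h]$ and $0\le l<h$, then $\psi(y,z)\le\frac{|y-z|}{h-l}\psi(l,h)$. In particular, $\psi$ is monotone under inclusion of intervals, and $\psi(y,z)\le|y-z|$.

*Proof.* For $y\le z$, the vector $(y,z)-\frac{z-y}{h-l}(l,h)$ has equal nonnegative coordinates, so $\psi$ vanishes on it. Now use the subadditivity of $\psi$. ∎

**Example 2.3.** For $\tau\in(0,1]$, let
$$\psi_\tau(y,z)=\frac{(y-z)^2}{|y-z|+\tau\max(y,z)},\qquad \psi_\tau(0,0)=0.$$
This is the perspective of the convex function $v\mapsto v^2/(1+(1+\tau/2)|v|)$, evaluated at $(y-z,\tau(y+z)/2)$. It is therefore convex and homogeneous. The triangle inequality for $\sqrt{\psi_\tau}$ through a point between $y$ and $z$ holds because the denominator is smaller on subintervals. Through any other point, it follows from monotonicity. Thus Definition 2.1 holds with $\alpha=2$. We call the resulting metric $d_\tau$.

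**Fact 2.4.** If $X$ is uniform on $\{\pm1\}^m$ and $Y$ is its image under a $b$-bit channel, then $\sum_i\mathbb E\big[\mathbb E[X_i\mid Y]^2\big]\le2b$.

This standard bound follows from Pinsker's inequality and $\sum_iI(X_i;Y)\le H(Y)$.

### 2.2 Robust testing under communication constraints

**Definition 2.5.** A non-adaptive protocol consists of $b$-bit channels $\mathbf T_1,\dots,\mathbf T_n$ and a test $\phi$. It is *$\epsilon$-robust* if
$$\sum_{p\in\mathcal P}\sup\,\mathbb P\big(\phi(Y_1,\dots,Y_n)\ne p\big)\le0.1,$$
where the supremum is over independent messages such that the law of each $Y_i$ is within $\epsilon$ of $\mathbf T_ip$ in total variation. Robustness *in Hellinger distance* is defined in the same way.

By data processing, this includes the model of [PJL22], where all samples come from one distribution within $\epsilon$ of $p$. It also includes contamination that varies across users, as in [Hub65, VBP94], and users who independently send an arbitrary message with probability $\epsilon$.

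## 3. Reverse data processing inequality for many distributions

### 3.1 Main result

**Theorem 3.1.** *Let $d$ be as in Definition 2.1, and let $\mathcal P$ be a set of $M$ distributions. For $\theta\in(0,1]$ and $\zeta\in(0,1/2]$, put*
$$K=C\theta^{-2}\log^2(8/\theta),\qquad \Lambda=\log(M/\zeta).$$
*If $b\ge CM^\theta\Lambda$, there are deterministic $b$-bit channels $\mathbf T_1,\dots,\mathbf T_L$, with*
$$L\le\big\lceil e^{C/\theta}\Lambda^5M/b\big\rceil,$$
*such that*
$$d(p,q)\le K\Big(\max_{j\le L}d(\mathbf T_jp,\mathbf T_jq)+\zeta\Big)\qquad\text{for all }p,q\in\mathcal P.$$

For example, take $\theta=1/\log\log M$ and $\zeta=1/\mathrm{poly}(M)$. The messages then have $M^{o(1)}$ bits, their total length is $M\,\mathrm{polylog}(M)$, and $K=(\log\log M)^{2+o(1)}$.

**Remark 3.2 (The count is tight).** Let $p_0$ be uniform on $\{\pm1\}^{M-1}$, and let $p_i$ be $p_0$ conditioned on $x_i=1$. Then $d_{\mathrm{TV}}(p_0,p_i)=\frac12$ and $d_{\mathrm{TV}}(\mathbf Tp_0,\mathbf Tp_i)=\frac12\mathbb E|\mathbb E[X_i\mid Y]|$. By Fact 2.4, one channel preserves at most $2K^2b$ of these distances up to a factor $K$. Hence $L\ge(M-1)/(2K^2b)$ is necessary.

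### 3.2 Proof sketch

Regard the pairs that remain to be handled as a graph with about $M\Delta$ edges. We need a description of total length about $M$, split into short messages, such that many edges can each be decided from a single message.

We partition most edges into dense pieces on which the random walk has few large eigenvalues. In each piece, we replace a hypothesis by its average over a short walk. The likelihoods of these averages have a short description, apart from a sparse set of exceptions. This handles the distance between the averages at the two ends of an edge.

It remains to compare each hypothesis with its own averages. A hypothesis lies in about $\Delta^{0.1}$ pieces, so doing this directly costs $M\Delta^{0.1}$. To remove the extra factor, we round each average to that of a sampled neighbor. Only $M\Delta^{-0.6}$ distinct averages survive. We compare these with one another on a second graph, which is small enough that the extra factor does no harm.

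The link between small-set expansion and the number of large eigenvalues is due to Arora, Barak, and Steurer [ABS15]. Our version follows the spectral profile method [GMT06], and selects subgraphs by a density potential as in [KS96]. Averaging over a walk is familiar from metric Markov cotype [Bal92], and the rounding uses min-wise hashing [Bro97]. The step that reaches near-linear total length is the passage to the second graph.

### 3.3 Conventions and two reductions

Fix $d$, $\mathcal P$, $\theta$, and $\zeta$. Set
$$t=\lceil1440\,\theta^{-1}\log(8/\theta)\rceil,\qquad \Delta_0=e^{C_0/\theta}\log M.$$
We choose $C_0$ so that $\log\Delta_0\ge320/\theta$ and $\Delta_0/t^2$ exceeds a large absolute constant.

Let $\bar p$ be the average of $\mathcal P$, which we may assume has full support. Every mixture $p$ of members of $\mathcal P$ satisfies $p/\bar p\le M$. All graphs in this section are simple and have at most $M$ vertices. Each vertex $u$ is labeled by a mixture $p_u$.

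A *word* has $O(\Lambda)$ bits. It holds the name of an edge, or a number in $[-M,M]$ to precision $(\zeta/M)^2$. A *family* is a set of deterministic channels, each of which outputs $O(M^\theta)$ words. Its *size* is the total number of words. For a family $\mathcal F$, let
$$d_{\mathcal F}(p,q)=\max_{\mathbf T\in\mathcal F}d(\mathbf Tp,\mathbf Tq).$$
This is a pseudometric, it is at most $d$, and $d_{\mathcal F}^\alpha$ is jointly convex. For random nonnegative vectors $P,Q$, write
$$[\![P,Q]\!]=\big(\mathbb E\,d(P,Q)^\alpha\big)^{1/\alpha},\qquad [\![P,Q]\!]_{\mathcal F}=\big(\mathbb E\,d_{\mathcal F}(P,Q)^\alpha\big)^{1/\alpha}.$$
Both satisfy the triangle inequality. Neither increases when $(P,Q)$ is replaced by a conditional expectation. Finally, $d_B$ denotes $d$ with the sum restricted to $x\in B$.

**Lemma 3.3 (Reporting likelihoods).** *Let $\mathbf T$ be deterministic, and let $B$ be a union of its cells. Suppose that for $x\in B$, the output determines $\hat p(x)/\bar p(x)$ and $\hat q(x)/\bar p(x)$ up to error $\zeta^2$, where $\hat p,\hat q\ge0$. Then*
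$$d_B(p,q)\le d(\mathbf Tp,\mathbf Tq)+2d_B(p,\hat p)+2d_B(q,\hat q)+4\zeta.$$

*Proof.* Restrict all vectors to $B$. This only deletes terms from $d(\mathbf Tp,\mathbf Tq)^\alpha$. Let $p',q'$ be $\bar p$ times the reported values, which we may take to be nonnegative. By Fact 2.2, they are within $\zeta$ of $\hat p,\hat q$. On each cell, $(p'(x),q'(x))$ is a multiple of a fixed vector, so homogeneity gives $d(\mathbf Tp',\mathbf Tq')=d(p',q')$. The triangle inequality and data processing complete the proof. ∎

In particular, any two mixtures $p,q$ have a two-word *direct channel* with $d(p,q)\le d(\mathbf Tp,\mathbf Tq)+4\zeta$.

**Lemma 3.4 (From an average edge to every edge).** *Let $G$ have at most $n\le M$ vertices, and let $K'\ge1$. Suppose that every set $E$ of at least $2n\Delta_0$ edges admits a subset $E'$ with $|E'|\ge|E|/2$ and a family $\mathcal F$ of size at most $S$ such that*
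$$[\![p_U,p_V]\!]\le K'\big([\![p_U,p_V]\!]_{\mathcal F}+\zeta\big)$$
*for a uniform edge $UV$ of $E'$. Then some family of size $O(K'^2S\Lambda^2+n\Delta_0\Lambda)$ satisfies $d\le8K'(d_{\mathcal F}+\zeta)$ on every edge of $G$.*

*Proof.* Edges of length at most $8K'\zeta$ need no channel. All lengths are at most 2, so the other edges fall into $O(\Lambda)$ classes with lengths in $[r,2r]$, where $r\ge8K'\zeta$.

Fix a class, and call an edge finished if $d_{\mathcal F}\ge r/(4K')$. Apply the hypothesis to the unfinished edges. On $E'$, we have $[\![p_U,p_V]\!]_{\mathcal F}\ge7r/(8K')$ and $d_{\mathcal F}\le2r$. Hence at least a fraction $1/(16K'^2)$ of $E'$ becomes finished. After $O(K'^2\log M)$ repetitions, fewer than $2n\Delta_0$ edges remain. Give these their direct channels. ∎

### 3.4 Smoothing within a piece

For a graph $H$ without isolated vertices, let $(U,V)$ be a uniformly random oriented edge, and let $\mathbf W$ be the transition matrix of the simple random walk. The matrix $\mathbf W$ is self-adjoint in $L_2$ of the law of $U$. The next lemma is proved in Appendix A.

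**Lemma 3.5 (Decomposition).** *Let $E$ be a set of $2n\Delta$ edges on at most $n\le M$ vertices, with $\Delta\ge\Delta_0$. At least half of $E$ can be partitioned into subgraphs $H$, called pieces, with the following properties.*

- *(a) The minimum degree is at least $\Delta^{0.9}$.*
- *(b) If $\Delta^{-4}\le\mathbb P(U\in S)\le1-\Delta^{-4}$, then $UV$ has exactly one end in $S$ with probability at least $\Delta^{-5}$.*
- *(c) The matrix $\mathbf W^t$ has at most $\min\{M^\theta,|E(H)|/\Delta\}$ eigenvalues of modulus greater than $\Delta^{-12}$.*

For a vertex $u$ of a piece $H$, define the mixture
$$a_u=a^H_u=\sum_w\mathbf W^t(u,w)\,p_w.$$
Each step of a stationary walk is a uniform oriented edge. Convexity and the triangle inequality therefore give, for every family,
$$[\![p_U,a_U]\!]_{\mathcal F}\le t\,[\![p_U,p_V]\!]_{\mathcal F},\qquad [\![a_U,a_V]\!]_{\mathcal F}\le(2t+1)[\![p_U,p_V]\!]_{\mathcal F}.\tag{1}$$
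The same inequalities hold without the subscript.

**Lemma 3.6.** *Each piece has a family of size $O(|E(H)|/\Delta)$ such that every family $\mathcal F$ containing it satisfies*
$$[\![a_U,a_V]\!]\lesssim t\Big([\![p_U,p_V]\!]_{\mathcal F}+\Delta^{-1}[\![p_U,p_V]\!]+\zeta\Big).\tag{2}$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the eigenfunctions in (c), and let $k$ be its rank. Its range contains the constants.

**Step 1: Clipping.** Fix $x$, and put $y_u=p_u(x)$. Let $h$ be the smallest number with $\mathbb P(y_U>h)\le\Delta^{-4}$. Let $l$ be the largest number with $\mathbb P(y_U<l)\le\Delta^{-4}$. Then $l\le h$, and each of the events $\{y_U\le l\}$ and $\{y_U\ge h\}$ has probability at least $\Delta^{-4}$.

Call an edge *special for $x$* if one of its ends has a value outside $[l,h]$. At most a fraction $4\Delta^{-4}$ of the edges are special. With $\mathrm{clip}$ denoting projection onto $[l,h]$, define
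$$c=\mathrm{clip}(y),\qquad m=\mathbf W^tc,\qquad \hat m=\mathrm{clip}(\Pi m).$$

**Step 2: The projection is accurate.** We claim that
$$\mathbb E\,\psi(m_U,\hat m_U)\le\Delta^{-\alpha}\,\mathbb E\,\psi(y_U,y_V).\tag{3}$$
If $l=h$, the left side is zero. Otherwise,
$$\mathbb E|m_U-\hat m_U|\le\|(I-\Pi)\mathbf W^t(c-l)\|_2\le\Delta^{-12}(h-l).$$
By Fact 2.2, the left side of (3) is at most $\Delta^{-12}\psi(l,h)$.

Put $F_u=\psi(l,c_u)^{1/\alpha}$, so that $|F_u-F_v|\le\psi(y_u,y_v)^{1/\alpha}$. For $0<r<\psi(l,h)^{1/\alpha}$, property (b) applies to the set $\{F>r\}$. Integrating over $r$ gives
$$\Delta^{-5}\psi(l,h)^{1/\alpha}\le\mathbb E|F_U-F_V|\le\big(\mathbb E\,\psi(y_U,y_V)\big)^{1/\alpha}.$$
Since $5\alpha-12\le-\alpha$, this proves (3).

**Step 3: The clipping error comes from special edges.** The quantity $\psi(y_u,c_u)^{1/\alpha}$ is the distance from $y_u$ to $[l,h]$ in the metric $\psi^{1/\alpha}$. It changes by at most $\psi(y_u,y_v)^{1/\alpha}$ along a special edge, and it vanishes at both ends of any other edge. Sum these changes along a stationary walk $U_0=U,U_1,\dots,U_t$. By convexity,
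$$\begin{aligned}
\mathbb E\big[\mathbf 1\{y_U\in[l,h]\}\,\psi(a_U(x),m_U)\big]
&\le\mathbb E\big[\mathbf 1\{y_U\in[l,h]\}\,\psi(y_{U_t},c_{U_t})\big]\\
&\le t^\alpha\,\mathbb E\big[\mathbf 1\{UV\text{ special}\}\,\psi(y_U,y_V)\big].
\end{aligned}\tag{4}$$

Now let $x$ vary, and define
$$\sigma^\alpha=\sum_x\mathbb E\big[\mathbf 1\{UV\text{ special for }x\}\,\psi(p_U(x),p_V(x))\big].$$
For an end $u$ of an edge $e$, put $\hat a^e_u(x)=a_u(x)$ if $e$ is special for $x$, and $\hat a^e_u(x)=\hat m_u$ otherwise. Summing (3) and (4) over $x$ gives
$$[\![a_U,\hat a^{UV}_U]\!]\le t\sigma+\Delta^{-1}[\![p_U,p_V]\!].\tag{5}$$

**Step 4: The channels.** Assign the edges independently and uniformly to $\lceil|E(H)|/(k\Delta^2)\rceil$ groups. Each group has one channel. If more than $k$ edges of the group are special for $x$, the channel outputs an overflow symbol. Otherwise it outputs:

- the numbers $l$ and $h$, and the $k$ coefficients of $\Pi m$ in a fixed orthonormal eigenbasis;
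- each special edge $uv$ of the group, together with $p_u(x),p_v(x),a_u(x),a_v(x)$.

All numbers are first divided by $\bar p(x)$. Each channel uses $O(k)$ words, and the total size is $O(k+|E(H)|/\Delta^2)=O(|E(H)|/\Delta)$.

Let $B_e$ be the set of inputs on which the group of $e=uv$ does not overflow. The normalized eigenfunctions are bounded by $M$. Hence, on $B_e$, the output determines $\hat a^e_u/\bar p$ and $\hat a^e_v/\bar p$ up to error $\zeta^2$.

For fixed $e$ and $x$, overflow requires at least $k$ other special edges in the group of $e$. By Markov's inequality, this has probability at most $4\Delta^{-2}$. Using Markov's inequality again, together with (1) and $\alpha\le2$, we can fix an assignment for which
$$\big(\mathbb E\,d_{B_{UV}^c}(p_U,p_V)^\alpha\big)^{1/\alpha}\lesssim\frac{[\![p_U,p_V]\!]}{\Delta},\qquad
\big(\mathbb E\,d_{B_{UV}^c}(a_U,a_V)^\alpha\big)^{1/\alpha}\lesssim\frac{t\,[\![p_U,p_V]\!]}{\Delta}.\tag{6}$$

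**Step 5: Conclusion.** Apply Lemma 3.3 to $p_u,p_v$ on the set of $x\in B_e$ for which $e$ is special. With (6), this gives
$$\sigma\lesssim[\![p_U,p_V]\!]_{\mathcal F}+\Delta^{-1}[\![p_U,p_V]\!]+\zeta.$$
Next apply the lemma to $a_u,a_v$ on $B_e$, with approximations $\hat a^e_u,\hat a^e_v$. With (6), this gives
$$[\![a_U,a_V]\!]\lesssim[\![a_U,a_V]\!]_{\mathcal F}+[\![a_U,\hat a_U^{UV}]\!]+t\Delta^{-1}[\![p_U,p_V]\!]+\zeta.$$
Substituting (1), (5), and the bound on $\sigma$ proves (2). ∎

### 3.5 Proof of Theorem 3.1

Given a decomposition from Lemma 3.5, let $(U,V)$ now be a uniform oriented edge from the union of the pieces, and let $H$ be its piece. Inequalities (1) and (2) remain valid with $a^H_U,a^H_V$, by averaging over $H$.

Call $(H,u)$ an *incidence* if $u$ is a vertex of $H$. By (a), there are at most $4n\Delta^{0.1}$ incidences. The triangle inequality gives
$$[\![p_U,p_V]\!]\le2[\![p_U,a^H_U]\!]+[\![a^H_U,a^H_V]\!].\tag{7}$$

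We first prove a bound that loses a small power of the degree.

**Proposition 3.7.** *Let $G$ have at most $n\le M$ vertices and at most $n\Delta_1$ edges, where $\Delta_1\ge\Delta_0$. Some family of size $O(t^2n\Delta_1^{0.1}\Lambda^2+n\Delta_0\Lambda)$ satisfies $d\lesssim t(d_{\mathcal F}+\zeta)$ on every edge.*

*Proof.* Take any set of $2n\Delta$ edges with $\Delta\ge\Delta_0$, and decompose it. Let $\mathcal F$ contain the families of Lemma 3.6, and the direct channel of $(p_u,a^H_u)$ for every incidence. Its size is $O(n\Delta_1^{0.1})$. The direct channels and (1) give
$$[\![p_U,a^H_U]\!]\le t[\![p_U,p_V]\!]_{\mathcal F}+4\zeta.$$
Substitute this and (2) into (7). Since $\Delta/t$ is large, the term containing $\Delta^{-1}$ is absorbed by the left side. Thus $[\![p_U,p_V]\!]\lesssim t([\![p_U,p_V]\!]_{\mathcal F}+\zeta)$, and Lemma 3.4 applies. ∎

*Proof of Theorem 3.1.* We verify the hypothesis of Lemma 3.4 for the complete graph on $\mathcal P$, with $n=M$. Take a set of $2M\Delta$ edges with $\Delta\ge\Delta_0$, and decompose it. Put $g=[\![a^H_U,a^H_V]\!]$.

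**Rounding the averages.** Give each incidence an independent label, uniform on $[0,1]$. Let $\omega_H(u)$ be the neighbor of $u$ in $H$ with the smallest label. Call $(H,\omega_H(u))$ the *representative* of $(H,u)$, and set
$$Q=a^H_{\omega_H(U)}.$$
The vertex $\omega_H(u)$ is a uniform neighbor of $u$. Therefore the expectation of $[\![a^H_U,Q]\!]^\alpha$ over the labels equals $g^\alpha$.

In expectation, a fraction $\Delta^{-0.8}$ of the incidences have labels below $\Delta^{-0.8}$. By (a), a given incidence has no such neighbor with probability at most $\exp(-\Delta^{0.1})\le\Delta^{-0.8}$. The expected number of distinct representatives is thus at most $8M\Delta^{-0.7}$. By Markov's inequality, we can fix labels for which there are at most $M\Delta^{-0.6}$ representatives and
$$[\![a^H_U,Q]\!]\le3g.\tag{8}$$

**The second graph.** Split the incidences of each $u$ into *bundles* of size $\lceil\Delta^{0.1}\rceil$, allowing one smaller bundle. There are at most $5M$ bundles.

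Let $G'$ have the representatives as vertices, with $(H,w)$ labeled by $a^H_w$. Join two distinct representatives if they represent incidences in a common bundle. Then $G'$ has at most $n'=M\Delta^{-0.6}$ vertices and at most $4M\Delta^{0.2}\le n'\Delta$ edges. Proposition 3.7 gives a family for $G'$ of size
$$O\big(t^2M\Lambda^2+M\Delta_0^{0.4}\Lambda\big)\le e^{O(1/\theta)}M\Lambda^2.$$

Let $\bar Q$ be the conditional expectation of $Q$ given the bundle of $(H,U)$. Let $Q'$ be a conditionally independent copy of $Q$. The bundle determines both $p_U$ and $\bar Q$. Define $\mathcal F$ as the union of:

- the families of Lemma 3.6;
- the family for $G'$;
- the direct channel of $(p_U,\bar Q)$ for each bundle.

Its size is at most $e^{O(1/\theta)}M\Lambda^2$.

**Combining the bounds.** Write $f=[\![p_U,p_V]\!]_{\mathcal F}$. By (1) and (8),
$$[\![p_U,Q]\!]_{\mathcal F}\le tf+3g.$$
The direct channels and convexity then give
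$$[\![p_U,\bar Q]\!]\le tf+3g+4\zeta.$$
The mixtures $Q$ and $Q'$ label equal or adjacent vertices of $G'$. Hence
$$[\![\bar Q,Q]\!]\le[\![Q',Q]\!]\lesssim t\big([\![Q',Q]\!]_{\mathcal F}+\zeta\big)\le t\big(2[\![p_U,Q]\!]_{\mathcal F}+\zeta\big).$$
Bound $[\![p_U,a_U^H]\!]$ by passing through $\bar Q$ and $Q$, and substitute into (7). Using (2) for $g$, we obtain
$$[\![p_U,p_V]\!]\lesssim t^2f+tg+t\zeta\lesssim t^2\big(f+\Delta^{-1}[\![p_U,p_V]\!]+\zeta\big).$$
Since $\Delta/t^2$ is large, $[\![p_U,p_V]\!]\lesssim t^2(f+\zeta)$.

Lemma 3.4 now gives a family satisfying $d\lesssim t^2(d_{\mathcal F}+\zeta)$ for all pairs. It has $e^{O(1/\theta)}M\Lambda^4$ words, and hence $e^{O(1/\theta)}M\Lambda^5$ bits. Each of its channels has at most $b/2$ bits. Concatenate them greedily into channels of at most $b$ bits, so that all but one have at least $b/2$. Concatenation cannot decrease a distance. ∎

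## 4. Robust $M$-ary hypothesis testing

### 4.1 Upper bounds

Let $\rho(\mathcal P,\epsilon)$ be the least Hellinger distance between the total variation balls of radius $\epsilon$ around two distinct members of $\mathcal P$. Up to constants, $\rho(\mathcal P,\epsilon)^{-2}$ is the unconstrained robust sample complexity of the hardest pair [Hub65, PJL22].

**Theorem 4.1.** *Let $\theta$ and $K$ be as in Theorem 3.1. Suppose that $\rho=\rho(\mathcal P,64K^2\epsilon)>0$, and put $\Lambda=\log(8KM/\rho)$. If $b\ge CM^\theta\Lambda$, there is a non-adaptive $\epsilon$-robust protocol with*
$$n\lesssim\frac{K^2\log M}{\rho^2}\Big\lceil e^{C/\theta}\Lambda^5\,\frac Mb\Big\rceil.$$
*With $\rho=\rho(\mathcal P,0)$, the same bound holds for a protocol that is $\rho/(80K)$-robust in Hellinger distance.*

*Proof.* Put $\gamma=\max\{32K^2\epsilon,\rho^2/16\}$ and $\tau=\rho^2/(16\gamma)\le1$. Since $\rho>0$, the balls have radius less than $1/2$, so $\gamma\le1/4$.

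We first show that $d_\tau(p,q)^2\ge\gamma$ for distinct $p,q\in\mathcal P$. If $\tau=1$, this follows from $d_1^2\ge d_{\mathrm h}^2/2$.

Otherwise, $2\gamma=64K^2\epsilon$. Suppose that $d_\tau(p,q)^2<\gamma$, and let $B=\{|p-q|>\tau\max(p,q)\}$. On $B$, we have $|p-q|\le2\psi_\tau(p,q)$. Off $B$, we have $(\sqrt p-\sqrt q)^2\le2\tau\psi_\tau(p,q)$. Replace both distributions by $\min(p,q)$ on $B$, and renormalize. Each loses less than $2\gamma\le1/2$ of its mass, so each moves by less than $2\gamma$ in total variation. For nonzero Euclidean vectors,
$$\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le\frac{2\|v-w\|}{\|v\|}.$$
The resulting distributions therefore have squared Hellinger distance less than $16\tau\gamma=\rho^2$, a contradiction.

Apply Theorem 3.1 to $d_\tau$, with $\zeta=\rho/(8K)\le\sqrt\gamma/(2K)$. For each pair $p,q$, some channel has output distributions $P,Q$ with
$$I:=d_\tau(P,Q)^2\ge\frac\gamma{4K^2}.$$
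In particular, $I\ge8\epsilon$ and $\tau I\ge\rho^2/(64K^2)$. Consider the statistic
$$\varphi=\frac{P-Q}{|P-Q|+\tau\max(P,Q)}\in[-1,1],$$
with $0/0=0$. It is a variant of the statistic in [Sur21]. Its means under $P$ and $Q$ differ by $I$, and both second moments are at most $I/\tau$.

Contamination moves a mean by at most $2\epsilon\le I/4$, and leaves the second moment at most $2I/\tau$. Average $\varphi$ over $n_0$ independent messages, and compare the result with the midpoint of the two clean means. By Bernstein's inequality, this test errs with probability at most $\exp(-cn_0\tau I)$.

Assign $n_0=\lceil CK^2\rho^{-2}\log M\rceil$ users to each channel. The server outputs the hypothesis that wins all of its comparisons. A union bound over ordered pairs proves the first claim.

For Hellinger contamination, use the construction with $\epsilon=0$, so that $\tau=1$. A message law at Hellinger distance $h\le\rho/(80K)\le\sqrt I/10$ moves the mean by at most $h(2\sqrt I+h)\le I/4$, by Cauchy–Schwarz. Its second moment is at most $(\sqrt I+h)^2\le2I$. The same argument applies. ∎

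**Corollary 4.2 (Hypothesis selection).** *Let $\beta\in(0,1)$, and let $b,K,L$ be as in Theorem 3.1 with $\zeta=\beta/(3K)$. Given i.i.d. samples from an arbitrary distribution $p$, a non-adaptive protocol with $O(LK^2\beta^{-2}\log M)$ users outputs $\hat p\in\mathcal P$ such that, with probability at least $0.9$,*
$$d_{\mathrm{TV}}(\hat p,p)\le(2K+1)\min_{q\in\mathcal P}d_{\mathrm{TV}}(q,p)+\beta.$$

*Proof.* We use the relaxed minimum distance estimator of [KPRW25]. For each pair $q,q'$, Theorem 3.1 gives a set $S$, determined by one channel's output, with $|q(S)-q'(S)|\ge d_{\mathrm{TV}}(q,q')/K-\zeta$. By Hoeffding's inequality, the server can estimate all these $p(S)$ within $\zeta$.

Let $\hat p$ minimize the largest discrepancy from the estimates. If $q^*$ is a closest member of $\mathcal P$ to $p$, then $|\hat p(S)-q^*(S)|\le2d_{\mathrm{TV}}(q^*,p)+2\zeta$ on every such set. Use the set belonging to $\hat p,q^*$ and the triangle inequality. ∎

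### 4.2 Lower bounds

For every $M$ and $\delta<0.1$, [PJL22, Section 5.2 and Appendix D] constructs $M$ distributions, pairwise $\delta$-separated in total variation, for which adaptive protocols need $\Omega(M/(b\delta^2))$ users on clean data. If $\epsilon\le\delta/(256K^2)$, then $\rho(\mathcal P,64K^2\epsilon)\ge\delta/2$. Thus, for fixed $\theta$, Theorem 4.1 is minimax optimal up to logarithmic factors, even among adaptive protocols.

The following result shows that the condition on $b$ cannot simply be dropped. It is proved in Appendix B.

**Theorem 4.3 (Short messages).** *There is $c>0$ such that the following holds for all large $M$, with $R=\exp(c\sqrt{\log\log M})$. There are $M$ distributions, with minimum total variation distance $\delta\ge1/M$, such that for every $b\le e^R$:*

1. *If every pairwise total variation distance is preserved up to a factor $R$ by one of $L$ channels with $b$ bits, then $L\ge Me^R$. The same holds for Hellinger distance.*
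2. *Every non-adaptive $(\delta/R)$-robust protocol has at least $Me^R/\delta^2$ users.*

Here $R$ exceeds every fixed power of $\log\log M$, and $e^R$ exceeds every fixed power of $\log M$. On these instances, total communication $\widetilde O(M/\delta^2)$ is achievable without adaptivity using messages of $M^{o(1)}$ bits, but not using messages of polylogarithmic length.

## 5. Discussion

Once messages have length $M^{\Omega(1)}$, adaptivity improves the worst-case sample complexity of robust $M$-ary testing by at most logarithmic factors, given a constant slack in the contamination level.

Our results leave several questions unresolved. The shortest message length that permits near-linear communication, at a loss polynomial in $\log\log M$, is located only between $\exp(\exp(c\sqrt{\log\log M}))$ and $M^{o(1)}$. We have not optimized the dependence on $\theta$ or analyzed the time needed to construct the channels. Finally, Theorem 4.3(2) uses contamination that depends on the user's channel. It does not rule out a near-linear one-bit protocol when all users sample from the same contaminated distribution.

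## Appendix A. Proof of Lemma 3.5

Put $\eta=\log\Delta/(10\log M)\le1/10$. While at least $n\Delta$ edges remain, choose a subgraph $H$ of the remaining graph that maximizes $\mu/s^\eta$, where $\mu$ is its average degree and $s$ is its number of vertices. Declare $H$ a piece and delete its edges.

The remaining graph has average degree at least $2\Delta$, so $\mu\ge2\Delta/M^\eta=2\Delta^{0.9}$. By maximality,
$$\text{every subgraph of $H$ on $s'$ vertices has average degree at most }\mu(s'/s)^\eta.\tag{9}$$

**Property (a).** Deleting a vertex of degree less than $\mu/2$ would increase the average degree, contrary to (9). Hence every degree is at least $\mu/2$.

**Property (b).** By symmetry, assume that $|S|\le s/2$. Apply (9) to $S$ and its complement. The number $\partial$ of crossing edges satisfies
$$\partial\ge\tfrac12\mu|S|(1-2^{-\eta})\ge\tfrac14\eta\mu|S|.$$
The sum of the degrees in $S$ is at most $\mu|S|+\partial\le5\partial/\eta$. The crossing probability is therefore at least $(2\eta/5)\,\mathbb P(U\in S)$. This is at least $\Delta^{-5}$ by the choice of $\Delta_0$.

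**Property (c).** Let $\mathbf B$ be the symmetric matrix with entries $(\deg u\deg v)^{-1/2}$ on edges and zero elsewhere. It has norm one and the same eigenvalues as $\mathbf W$. We first show that its principal submatrices satisfy
$$\|\mathbf B_S\|\le3(|S|/s)^{\eta/2}.\tag{10}$$
Repeatedly remove a vertex of least degree from the subgraph on $S$, and orient its edges outward. By (9), all outdegrees are at most $\mu(|S|/s)^\eta$. For vectors $y,z$, Cauchy–Schwarz gives
$$\sum_{u\to v}\frac{|y_uz_v|}{\sqrt{\deg u\deg v}}\le\Big(\sum_{u\to v}\frac{y_u^2}{\deg u}\Big)^{1/2}\Big(\sum_{u\to v}\frac{z_v^2}{\deg v}\Big)^{1/2}\le\sqrt{2(|S|/s)^\eta}\,\|y\|\|z\|.$$
Adding the two orientations proves (10).

Fix a vertex $u$. Let $\pi_j=\mathbf W^j(u,\cdot)$, let $y_j(v)=\pi_j(v)\sqrt{s\mu/\deg v}$, and put $\chi_j=\|y_j\|^2$. Then $y_{j+1}=\mathbf By_j$, $\chi_j\ge1$, and $\chi_0\le2s$.

Let $S$ be the set where $\pi_j$ or $\pi_{j+1}$ exceeds $2\sqrt{\chi_j}/s$, so that $|S|\le s/\sqrt{\chi_j}$. Since all degrees are at least $\mu/2$, both $y_j$ and $y_{j+1}$ have norm at most $2\chi_j^{1/4}$ outside $S$. By (10),
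$$\sqrt{\chi_{j+1}}\le4\chi_j^{1/4}+3\chi_j^{1/2-\eta/4},\qquad\text{so}\qquad\chi_{j+1}\le49\chi_j^{1-\eta/2}.$$
For $T=\lceil(2/\eta)\log(8/\theta)\rceil$, iteration yields
$$\log\chi_T\le\frac\theta8\log(2M)+\frac{2\log49}\eta\le\frac\theta2\log M,$$
where we used $\log\Delta\ge320/\theta$.

The trace of $\mathbf B^{2T}$ is the average of $\chi_T$ over a stationary starting vertex. It is therefore at most $M^{\theta/2}$. An eigenvalue counted in (c) corresponds to an eigenvalue of $\mathbf B$ of modulus greater than $\Delta^{-12/t}$. Since $T\le(3/\eta)\log(8/\theta)$, their number is at most
$$\Delta^{24T/t}M^{\theta/2}\le M^\theta.$$
By (a), their number is also at most
$$\Delta^{24/t}\operatorname{tr}\mathbf B^2\le2\Delta^{24/t-1.8}|E(H)|\le|E(H)|/\Delta.\qquad∎$$

## Appendix B. Proof of Theorem 4.3

We construct unit vectors on a graph of large degree whose increments along edges are nearly orthogonal. The construction combines mod-2 covers of graphs of large girth [AGS12, Ost12] with the short code [BGH+15]. We use two published results.

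**Fact B.1 [LU95].** For a prime power $q$ and odd $k\ge3$, there is a $q$-regular bipartite graph of girth at least $k+5$, with both sides equal to $\mathbb F_q^k$, whose adjacency is defined by quadratic equations.

**Fact B.2 [BKSSZ10].** Let $1\le\ell<N$. Suppose that $f:\mathbb F_2^N\to\mathbb F_2$ differs in at least $w$ points from every polynomial of degree at most $N-\ell-1$. Then $f$ has odd sum over a uniformly random affine subspace of codimension $\ell$ with probability $\gtrsim\min\{1,w2^{-\ell}\}$.

We also use two elementary properties of Reed–Muller codes. The codes of degrees $\ell$ and $N-\ell-1$ are dual. Polynomials of degree at most $j$ interpolate any function on fewer than $2^{j+1}$ points.

### B.1 The graph

Let $\ell$ be a large even integer, and put $J=2^{\ell/2}$ and $r=2^{\ell-2}$. Let $H$ be the graph of Fact B.1 with $q=2^J$ and $k=r+1$.

View an edge, given by its two ends, as an element $y$ of $\mathbb F_{2^{2kJ}}$ through an $\mathbb F_2$-linear identification. Encode it by $(y,y^2,\dots,y^r)\in\mathbb F_2^N$, where $N=2kJr$. The encoded edges form the common zero set of a system of quadratics. Any $r$ of them are affinely independent, by the Vandermonde determinant.

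Let $\mathcal R$ be the space of polynomial functions of degree at most $\ell$ on $\mathbb F_2^N$, and let $\mathrm{ev}_y\in\mathcal R^*$ be evaluation at $y$. On $V(H)\times\mathcal R^*$, join $(h,z)$ to $(h',z+\mathrm{ev}_e)$ whenever $e=hh'$ is an edge of $H$. Let $G$ be a connected component, and write its vertices as $u=(h_u,z_u)$.

The graph $G$ covers $H$, so it is $2^J$-regular and has girth greater than $r$. Since $\dim\mathcal R\le(N+1)^\ell$, we have $\log\log|V(G)|=O(\ell^2)$.

**Claim B.3.** *If $z_u+z_v=\sum_{y\in Y}\mathrm{ev}_y$ for a set $Y\subseteq\mathbb F_2^N$ with $|Y|\le r$, then $u$ and $v$ are at distance at most $|Y|$ in $G$.*

*Proof.* For $y\in Y$, choose a polynomial of degree at most $\ell-2$ that equals one at $y$ and zero elsewhere on $Y$. Multiply it by a quadratic that vanishes on the edges. The functional $z_u+z_v$ annihilates the product, because it is a sum of evaluations along a walk. Thus $y$ satisfies every defining quadratic, and $Y$ is a set of edges.

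Now apply the two expressions for $z_u+z_v$ to polynomials in the left end of an edge, and then in the right end. By interpolation, the vertices of odd degree in $Y$ are $h_u$ and $h_v$ if these differ, and there are none otherwise. Since $Y$ contains no cycle, it is a path from $h_u$ to $h_v$, possibly empty. Its lift from $u$ ends at $v$. ∎

### B.2 The distributions

Let $F\in\mathcal R$ be the sum of $J$ independent products, each consisting of $\ell$ independent uniform affine functions. Regard $s_u=(-1)^{z_u(F)}$ as a unit vector in $L_2$. Define $\kappa$ by $1-\kappa=(1-2^{1-\ell})^J$, so that $1/J\le\kappa\le2/J$. These vectors have two properties.

**(i)** *Along a path with at most $r$ edges, the ratios $s_v/s_u$ of consecutive values are independent signs of mean $1-\kappa$.* Indeed, the path projects to distinct edges of $H$, and their encodings are affinely independent.

**(ii)** *If $u$ and $v$ are at distance at least $r/4$, then $0\le\langle s_u,s_v\rangle\le e^{-cJ}$.* By Claim B.3, any function representing $z_u+z_v$ has at least $r/4$ nonzero values. A random product is the indicator of a uniform affine subspace of codimension $\ell$ with probability at least $1/2$. By duality and Fact B.2, the functional takes the value one on a product with probability at least a constant. This probability is at most $1/2$, by linearity in the last factor. Multiplying over the $J$ products proves the claim.

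Choose $\ell\asymp\sqrt{\log\log M}$ so that $|V(G)|\le M$. Take $\lfloor M/|V(G)|\rfloor$ copies of $G$, with their vectors in orthogonal subspaces. Add orthogonal unit vectors to reach $M$ in total, and realize all the vectors in $\mathbb R^M$. The resulting graph has at least $M2^J/4$ edges. Define
$$p_u(x)=2^{-M}\Big(1+\frac{\langle x,s_u\rangle}{2\sqrt M}\Big),\qquad x\in\{\pm1\}^M.$$
The densities relative to the uniform distribution lie in $[\frac12,\frac32]$. By Khintchine's inequality, both $d_{\mathrm{TV}}(p_u,p_v)$ and $d_{\mathrm h}(p_u,p_v)$ are of order $\|s_u-s_v\|/\sqrt M$. By (i) and (ii), the minimum distance is $\delta\asymp\sqrt{\kappa/M}$, and adjacent vertices are at distance of order $\delta$.

### B.3 One channel serves few edges

Fix a $b$-bit channel $\mathbf T$, with $b\le e^{\sqrt J}$. Let $Y$ be its output on a uniform input $X$. Let $\Sigma$ be the covariance matrix of $\mathbb E[X\mid Y]$, and write $\|v\|_\Sigma^2=v^\top\Sigma v$. Then $\Sigma\preceq I$, and $\operatorname{tr}\Sigma\le2b$ by Fact 2.4. Moreover,
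$$d_{\mathrm{TV}}(\mathbf Tp_u,\mathbf Tp_v)\le d_{\mathrm h}(\mathbf Tp_u,\mathbf Tp_v)\le\|s_u-s_v\|_\Sigma/\sqrt M.$$
Say that $\mathbf T$ *serves* the edge $uv$ if $\|s_u-s_v\|_\Sigma\ge2\kappa$. On an edge that is not served, both output distances are $O(\delta/\sqrt J)$.

For an oriented edge $u\to v$, let $\xi=s_v-(1-\kappa)s_u$. Then $\|\xi\|\le1$. If the edge is served, then $\|\xi\|_\Sigma\ge\kappa$ in either orientation.

Suppose that $m$ served edges can be oriented so that their vectors $\xi$ have pairwise inner products of modulus at most $4e^{-cJ}$. Their Gram matrix has norm at most $1+4me^{-cJ}$, so
$$m\kappa^2\le2b\big(1+4me^{-cJ}\big).$$
For large $J$, this forces $m\le m_0:=4bJ^2$.

Call two edges *near* if some end of one is at distance less than $r/4$ from some end of the other. By (ii), a maximal collection of served edges, no two of which are near, has at most $m_0$ members. Every served edge is near one of these members.

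The edges near a fixed edge lie in a ball of radius $r/4+1$, which induces a tree. Orient them away from its center. Any two of them are the end edges of a path of length at most $r$, and at least one points toward its end of the path. By (i), their vectors $\xi$ are orthogonal. Hence at most $m_0$ of them are served.

Altogether, $\mathbf T$ serves at most $m_0^2=16b^2J^4$ edges. For large $J$, this is at most a fraction $1/(M2^{J/2})$ of all edges.

Choose the constant in Theorem 4.3 so that $R\le J^{1/3}$. A channel that preserves the length of an edge up to a factor $R$ must serve it. This proves part 1.

For part 2, fix an edge $uv$. For each user whose channel does not serve it, the adversary can use the message law $(\mathbf Tp_u+\mathbf Tp_v)/2$ under both hypotheses. Leave the other users uncorrupted. Since $d_{\mathrm h}(p_u,p_v)\lesssim\delta$, subadditivity of squared Hellinger distance shows that $\Omega(\delta^{-2})$ users must serve $uv$. Summing over edges gives $n\gtrsim M2^{J/2}/\delta^2$, which exceeds $Me^R/\delta^2$ for large $M$. ∎
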